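# HIGHER-ORDER FKG INEQUALITIES FOR SUPERMODULAR FUNCTIONS UNDER PRODUCT MEASURES

Claude

*Autonomous unpublished manuscript*

Let $f_1,\dots,f_n$ be nonnegative increasing functions on a finite distributive lattice carrying an FKG measure. Richards formulated extensions of the FKG inequality to $n=3,4,5$, the first of which is

$$2\mathbb E(f_1f_2f_3)-[\mathbb E(f_1f_2)\mathbb E(f_3)+\mathbb E(f_1f_3)\mathbb E(f_2)+\mathbb E(f_1)\mathbb E(f_2f_3)]+\mathbb E(f_1)\mathbb E(f_2)\mathbb E(f_3)\ge0.$$

The original proofs have gaps, and these statements are now the first cases of a conjecture of Sahi for all $n$. We prove the inequality of every order for product measures, in every dimension, when all but one of the functions are supermodular. Earlier dimension-free results required each function to have nonnegative mixed differences of all orders. When all the functions are supermodular we obtain a stronger inequality and determine the cases of equality.

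We also prove the inequality of every order, for product measures, for the hitting events of a $\beta$-acyclic hypergraph. This extends the two-dimensional theorem of Lieb and Sahi. We give applications to independent real variables, two-state Markov chains, determinants and percolation. The conjecture for arbitrary increasing functions is not settled here.

**1. Introduction.** The inequalities of Harris (1960) and of Fortuin, Kasteleyn and Ginibre (1971) are basic tools in percolation, statistical mechanics, combinatorics and statistics. They concern two increasing functions. This paper deals with their proposed extension to any number of functions.

Let $L$ be a finite distributive lattice. A probability measure $\mu$ on $L$ is $\mathrm{MTP}_2$, or an *FKG measure*, if $\mu(x\vee y)\mu(x\wedge y)\ge\mu(x)\mu(y)$ for all $x,y$. Write $\mathbb E$ for expectation under $\mu$. The FKG inequality says that

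$$\operatorname{Cov}(f_1,f_2)=\mathbb E(f_1f_2)-\mathbb E(f_1)\mathbb E(f_2)\ge0\tag{1.1}$$

for increasing $f_1,f_2$. For $n$ functions, Sahi (2008) defined the symmetric multilinear functional

$$E_n(f_1,\dots,f_n):=\sum_{\pi}(-1)^{|\pi|-1}\prod_{B\in\pi}(|B|-1)!\;\mathbb E\Big(\prod_{i\in B}f_i\Big),\tag{1.2}$$

where $\pi$ runs over the set partitions of $[n]=\{1,\dots,n\}$. Thus $E_2$ is the covariance, and $E_3,E_4,E_5$ are the conjugate cumulants $\kappa_3',\kappa_4',\kappa_5'$ of Richards (2004). The inequality in question is

$$E_n(f_1,\dots,f_n)\ge0\tag{1.3}$$

for nonnegative increasing functions.

Richards (2004) stated (1.3) as a theorem for $n=3,4,5$ and all $\mathrm{MTP}_2$ measures, and Sahi (2008) conjectured it for all $n$. The proofs in the former paper have gaps; see Lieb and Sahi (2022) and Kahn (2022). To our knowledge, (1.3) is open even for $n=3$ and product measures. Kahn (2022) points out that the conjecture for product measures is equivalent to the general one.

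Two kinds of special case are known for all $n$. In the first, each $f_i$ is a nonnegative combination of indicators of sets $\{x:x\ge a\}$. We call such functions *cumulative*. Sahi (2008) proved (1.3) for them under product measures on $\{0,1\}^d$. Blinovsky (2013) extended this to $\mathrm{MTP}_2$ measures, and Lieb and Sahi (2022) treated rectangles in $[0,1]^d$. In the second kind the functions are arbitrary but the dimension is two: Sahi (2008) treated $\{0,1\}^2$, and Lieb and Sahi (2022) treated Lebesgue measure on the unit square.

From now on, unless stated otherwise, $L=C_1\times\dots\times C_d$ is a product of finite chains and $\mu=\mu_1\otimes\dots\otimes\mu_d$ is a product probability measure. A function $f$ is *supermodular* if

$$f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)\qquad\text{for all }x,y.$$

Our main result is the following.

THEOREM 1.1. *Let $\mu$ be a product probability measure on a product $L$ of finite chains, and let $n\ge1$. Let $f_1,\dots,f_n$ be nonnegative increasing functions on $L$, and suppose that $f_1,\dots,f_{n-1}$ are supermodular. Then $E_n(f_1,\dots,f_n)\ge0$.*

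On $\{0,1\}^d$, a function is cumulative when its mixed differences of every order are nonnegative. Theorem 1.1 needs this only up to order two, however large $n$ and $d$ are, and only up to order one for $f_n$. For example,

$$(x_1+x_2+x_3-1)_+=x_1x_2+x_1x_3+x_2x_3-x_1x_2x_3$$

is supermodular but not cumulative. Other supermodular functions are convex functions of linear forms with nonnegative coefficients, nullity functions of matroids, and $2^{x_1+\dots+x_d}g(x)$ for *any* nonnegative increasing $g$ on $\{0,1\}^d$.

If the last function is also supermodular, the lower bound $0$ can be raised.

THEOREM 1.2. *Let $L$ and $\mu$ be as in Theorem 1.1, let $n\ge2$, and let $f_1,\dots,f_n$ be nonnegative, increasing and supermodular. Then*

$$E_n(f_1,\dots,f_n)\ge(n-2)\,\mathbb E(f_n)\,E_{n-1}(f_1,\dots,f_{n-1}),\tag{1.4}$$

*and consequently*

$$E_n(f_1,\dots,f_n)\ge(n-2)!\,\operatorname{Cov}(f_1,f_2)\prod_{i=3}^n\mathbb E(f_i).\tag{1.5}$$

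COROLLARY 1.3. *In Theorem 1.2, suppose that $\mu$ is positive everywhere and that no $f_i$ vanishes identically. Then $E_n(f_1,\dots,f_n)=0$ if and only if no two of the functions depend on a common coordinate.*

Our last theorem extends the two-dimensional case. Identify $\{0,1\}^d$ with the lattice of subsets of $[d]$. For $K\subseteq[d]$, let $\chi_K(x)$ equal $1$ if $x\cap K\neq\varnothing$ and $0$ otherwise. A family $\mathcal K$ of subsets of $[d]$ is *$\beta$-acyclic* if the ground set can be labelled so that, for each $k$, the sets $K\cap\{k,\dots,d\}$ with $k\in K\in\mathcal K$ form a chain; see Brault-Baron (2014). The family of all intervals is an example.

THEOREM 1.4. *Let $\mu$ be a product probability measure on $\{0,1\}^d$ and let $\mathcal K$ be $\beta$-acyclic. If each $f_i$ is a nonnegative linear combination of products of functions $\chi_K$ with $K\in\mathcal K$, then $E_n(f_1,\dots,f_n)\ge0$.*

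Section 2 contains the proof of Theorem 1.1. We use the generating function of Sahi (2008), and we condition on one coordinate at a time, as do den Hollander and Keane (1986) and Richards (2004). The new ingredient is the interpolation inequality of Lemma 2.3. In Section 3 we deduce Theorem 1.2 and Corollary 1.3 by duplicating a variable. Theorem 1.4 is proved in Section 4. Section 5 gives applications, and Section 6 describes the limits of the method.

**2. Products of finite chains.** Denote by $\mathcal M$ the cone of nonnegative increasing functions on $L$, and by $\mathcal S$ the cone of its supermodular members. Fix $m\ge1$. We work in the finite-dimensional commutative algebra

$$R=\mathbb R[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2),$$

which has the basis $t^I=\prod_{i\in I}t_i$, $I\subseteq[m]$. Elements without constant term are nilpotent, so the exponential, logarithmic and geometric series used below are finite sums.

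For $P,Q\in R$, write $P\succeq Q$ if all coefficients of $P-Q$ are nonnegative. This relation is preserved by multiplication by any element $\succeq0$. Let $\mathcal M_R$ be the set of functions $L\to R$ whose coefficients all lie in $\mathcal M$. It is closed under sums and products, and (1.1) gives

$$\mathbb E(\Phi\Psi)\succeq\mathbb E(\Phi)\mathbb E(\Psi),\qquad\Phi,\Psi\in\mathcal M_R.\tag{2.1}$$

Given real functions $f_1,\dots,f_m$, put $F=t_1f_1+\dots+t_mf_m$, and define

$$G_F:=\exp\mathbb E\log(1-F),\qquad\Gamma_F(\Psi):=\mathbb E\Big(\frac{\Psi}{1-F}\Big)$$

for $\Psi:L\to R$. If the $f_i$ lie in $\mathcal M$, then $(1-F)^{-1}=\sum_kF^k$ lies in $\mathcal M_R$. We write $f_I$ for the list $(f_i)_{i\in I}$. The first lemma is a multilinear form of Sahi's generating function, and it holds on any finite probability space.

LEMMA 2.1. *For every real function $g$,*

$$G_F=1-\sum_{I\ne\varnothing}E_{|I|}(f_I)\,t^I,\qquad G_F\Gamma_F(g)=\sum_{I\subseteq[m]}E_{|I|+1}(f_I,g)\,t^I.\tag{2.2}$$

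PROOF. Since $F^k=k!\sum_{|B|=k}t^B\prod_{i\in B}f_i$, we have

$$\log G_F=-\sum_{B\neq\varnothing}(|B|-1)!\,\mathbb E\Big(\prod_{i\in B}f_i\Big)t^B,\qquad\Gamma_F(g)=\sum_B|B|!\,\mathbb E\Big(g\prod_{i\in B}f_i\Big)t^B.$$

Exponentiating the first sum produces one term for each set partition of each $I$. This gives the first identity. In the second identity, $\Gamma_F(g)$ supplies the block of (1.2) that contains $g$, and $G_F$ supplies the other blocks, each with a minus sign. □

For $a\in L$ and any function $f$ on $L$, put $f^a(x):=f(x\wedge a)$. Supermodularity enters through the next lemma.

LEMMA 2.2. *If $f\in\mathcal S$ and $a\in L$, then $f^a\in\mathcal S$ and $f-f^a\in\mathcal M$.*

PROOF. The map $x\mapsto x\wedge a$ preserves joins and meets, so $f^a\in\mathcal S$. Clearly $f-f^a\ge0$. For $x\le y$, monotonicity and then supermodularity give

$$f(y)+f(x\wedge a)\ge f\big(x\vee(y\wedge a)\big)+f\big(x\wedge(y\wedge a)\big)\ge f(x)+f(y\wedge a).$$

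Hence $f-f^a$ is increasing. □

The element $G_F$ has negative coefficients in general, so inequalities cannot be multiplied by it. In the following argument it is always grouped with another factor, in such a way that the product is controlled by an inequality of lower order.

LEMMA 2.3. *Assume that Theorem 1.1 holds for all $n\le m$. Let $F_0,F_1$ be linear forms in $t_1,\dots,t_m$ with coefficients in $\mathcal S$, such that $F_1-F_0\in\mathcal M_R$. Then $G_{F_0}\succeq G_{F_1}$ and, for every $g\in\mathcal M$,*

$$(\log G_{F_0}-\log G_{F_1})\,G_{F_1}\Gamma_{F_1}(g)\succeq(G_{F_0}-G_{F_1})\,\Gamma_{F_0}(g).\tag{2.3}$$

PROOF. Put $\Delta=F_1-F_0$ and $F_s=(1-s)F_0+sF_1$ for $0\le s\le1$. The coefficients of $F_s$ lie in $\mathcal S$. Abbreviate $G_{F_s}$ and $\Gamma_{F_s}$ to $G_s$ and $\Gamma_s$. We first note that

$$G_s\Gamma_s(\Psi)\succeq0\quad\text{whenever }\Psi\in\mathcal M_R\text{ has no constant term}.\tag{2.4}$$

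Indeed, by linearity we may take $\Psi=t^B\psi$ with $B\ne\varnothing$ and $\psi\in\mathcal M$. Multiplication by $t^B$ removes from the expansion (2.2) of $G_s\Gamma_s(\psi)$ all terms with $I\cap B\ne\varnothing$. The remaining terms have $|I|+1\le m$, so their coefficients are nonnegative by assumption.

Define

$$\lambda_s=\Gamma_s(\Delta),\qquad\gamma_s=\Gamma_s(g),\qquad J_u=\int_0^u\lambda_s\gamma_s\,ds.$$

Then $\lambda_s\succeq0$ and $(\log G_s)'=-\lambda_s$. By (2.4),

$$-G_s'=G_s\lambda_s\succeq0,\tag{2.5}$$

which proves that $G_0\succeq G_1$.

Next, again by (2.4),

$$G_1(\gamma_1-\gamma_s)=G_1\Gamma_1\Big(\frac{(1-s)\,g\Delta}{1-F_s}\Big)\succeq0.$$

We multiply by $\lambda_s$ and integrate over $[0,1]$, obtaining

$$(\log G_0-\log G_1)\,G_1\gamma_1\succeq G_1J_1.\tag{2.6}$$

On the other hand, (2.1) gives

$$\gamma_s'=\mathbb E\Big(\frac{\Delta}{1-F_s}\cdot\frac{g}{1-F_s}\Big)\succeq\lambda_s\gamma_s,$$

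and therefore $\gamma_u-\gamma_0-J_u\succeq0$. Together with (2.5), this shows that

$$\frac{d}{du}\big[G_u(J_u+\gamma_0)\big]=(G_u\lambda_u)\,(\gamma_u-\gamma_0-J_u)\succeq0.$$

Thus $G_1(J_1+\gamma_0)\succeq G_0\gamma_0$, that is, $G_1J_1\succeq(G_0-G_1)\gamma_0$. With (2.6), this proves (2.3). □

PROOF OF THEOREM 1.1. The case $n=1$ is trivial. Assume the theorem for all $n\le m$, all $L$ and all product measures. Let $f_1,\dots,f_m\in\mathcal S$, $g\in\mathcal M$ and $F=\sum_it_if_i$. By Lemma 2.1 it suffices to prove that

$$G_F\Gamma_F(g)\succeq0.\tag{2.7}$$

We use a second induction, on $|L|$. If $|L|=1$, then $G_F=1-F$ and $G_F\Gamma_F(g)=g\ge0$. The support of $\mu$ is a product of subchains, so we may suppose that $\mu$ is positive everywhere. We may also suppose that $|C_1|\ge2$. Let $0$ be the least element of $C_1$.

Let $\nu_0$ and $\nu_1$ be the measure $\mu$ conditioned on $x_1=0$ and on $x_1>0$, respectively. For $0\le p\le1$ put $\nu_p=(1-p)\nu_0+p\nu_1$. Each $\nu_p$ is a product measure, and $\mu=\nu_p$ for some $p\in(0,1)$. Denote by $G(p)$ and $\Gamma(p)$ the elements $G_F$ and $\Gamma_F(g)$ computed under $\nu_p$, and put

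$$H(p)=G(p)\Gamma(p).$$

The measures $\nu_0$ and $\nu_1$ are carried by smaller products of chains. Hence $H(0)\succeq0$ and $H(1)\succeq0$.

Both $\log G(p)$ and $\Gamma(p)$ are affine in $p$. Writing $\Lambda(p)=\log G(0)-\log G(p)$, we therefore have

$$pG'(p)=-\Lambda(p)G(p),\qquad p\Gamma'(p)=\Gamma(p)-\Gamma(0).$$

It follows that

$$H(p)-pH'(p)=\Lambda(p)H(p)+G(p)\Gamma(0).\tag{2.8}$$

Let $a\in L$ have first coordinate $0$ and all other coordinates maximal. By Lemma 2.2, we may apply Lemma 2.3 under the measure $\nu_p$, with $F_0=F^a$ and $F_1=F$. The map $x\mapsto x\wedge a$ carries $\nu_p$ to $\nu_0$. Since $g\ge g^a$, we have under $\nu_p$

$$G_{F_0}=G(0),\qquad\Gamma_{F_0}(g)\succeq\Gamma_{F_0}(g^a)=\Gamma(0).$$

Lemma 2.3 now gives $G(0)-G(p)\succeq0$ and

$$\Lambda(p)H(p)\succeq\big(G(0)-G(p)\big)\Gamma_{F_0}(g)\succeq\big(G(0)-G(p)\big)\Gamma(0).$$

Substituting in (2.8), we find that $H(p)-pH'(p)\succeq H(0)$. Equivalently,

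$$-\frac{d}{dp}\,\frac{H(p)-H(0)}{p}\succeq0,\qquad0<p<1.$$

Integration from $p$ to $1$ yields

$$H(p)\succeq(1-p)H(0)+pH(1).\tag{2.9}$$

The right-hand side is $\succeq0$. This proves (2.7) and completes both inductions. □

REMARK 2.4. The arbitrary function in Theorem 1.1 is needed for the induction. The differences $f_i-f_i^a$ are increasing, but they need not be supermodular. In (2.4) they occur only in the argument $\Psi$, which is where an arbitrary increasing function is allowed.

The usefulness of increasing differences is already visible in the diffusion argument of Richards [(2004), Section 3]. That argument needs a sum of products of partial derivatives to be increasing, which does not follow from monotonicity of the functions alone.

**3. Duplicate variables.** We now show that, for supermodular functions, averaging one function over one coordinate cannot increase $E_n$. We shall use the branching rule of Sahi (2008),

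$$E_n(f_1,\dots,f_{n-1},1)=(n-2)E_{n-1}(f_1,\dots,f_{n-1}),\qquad n\ge2.\tag{3.1}$$

It follows from (2.2) and the identity $G_F\Gamma_F(1)=G_F+\sum_it_iG_F\Gamma_F(f_i)$.

Fix a coordinate $k$, and let $\bar f$ denote the average of $f$ over that coordinate. For $c\in C_k$, let $a(c)\in L$ have $k$th coordinate $c$ and all other coordinates maximal. The covariance of two functions $u,v$ on $C_k$ equals

$$\sum_{c<c'}\mu_k(c)\mu_k(c')\,\big(u(c')-u(c)\big)\big(v(c')-v(c)\big).$$

Applying this with the other coordinates fixed, we obtain for functions $f$ and $Z$ on $L$

$$\mathbb E\big((f-\bar f)Z\big)=\sum_{c\in C_k}\mu_k(c)\,\mathbb E\big((f-f^{a(c)})(Z-Z^{a(c)})\big).\tag{3.2}$$

PROOF OF THEOREM 1.2. Take $m=n-1$, $F=\sum_{i\le m}t_if_i$, $f=f_n$ and $Z=(1-F)^{-1}$. Since $Z-Z^a=ZZ^a(F-F^a)$, formula (3.2) gives

$$G_F\Gamma_F(f-\bar f)=\sum_{c\in C_k}\mu_k(c)\,G_F\Gamma_F\left(\frac{(f-f^{a(c)})(F-F^{a(c)})}{1-F^{a(c)}}\right).$$

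By Lemma 2.2, each argument of $\Gamma_F$ on the right lies in $\mathcal M_R$. By (2.7), the right-hand side is therefore $\succeq0$. Taking the coefficient of $t_1\cdots t_m$, we obtain

$$E_n(f_1,\dots,f_{n-1},f)\ge E_n(f_1,\dots,f_{n-1},\bar f).$$

The function $\bar f$ again belongs to $\mathcal S$, so the step can be repeated for each coordinate. This replaces $f$ by the constant $\mathbb E(f)$, and (3.1) gives (1.4). Iterating (1.4) down to two functions gives (1.5). □

PROOF OF COROLLARY 1.3. If no two functions depend on a common coordinate, then they are independent. In that case $E_n(f_1,\dots,f_n)=E_n(1,\dots,1)\prod_i\mathbb E(f_i)$, which vanishes by (3.1).

Conversely, suppose that $f_1$ and $f_2$ both depend on the $k$th coordinate, and let $c$ be the least element of $C_k$. For $i=1,2$, the function $f_i-f_i^{a(c)}$ is a nonzero member of $\mathcal M$, so it is positive at the greatest element of $L$. By (3.2) and (1.1),

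$$\mathbb E(f_1f_2)>\mathbb E(\bar f_1f_2)\ge\mathbb E(f_1)\mathbb E(f_2).$$

Now (1.5) shows that $E_n(f_1,\dots,f_n)>0$. By symmetry, the same holds for any other pair of functions. □

**4. Indicator functions.** Lieb and Sahi (2022) combine two operations in the plane. They enlarge one set outside another, and they use linearity where only one function changes. We show that these operations also suffice for $\beta$-acyclic families. The first lemma is a general form of their Theorem 3.11.

LEMMA 4.1. *Let $u_1,\dots,u_m,\varphi$ be nonnegative functions on a finite probability space. Suppose that $E_{|I|}(u_I)\ge0$ for all nonempty $I\subseteq[m]$, and that $\varphi u_1\cdots u_m=0$. Then $E_{m+1}(u_1,\dots,u_m,\varphi)\le0$.*

PROOF. Put $U=\sum_it_iu_i$. By (2.2), $1-G_U\succeq0$. Also $\Gamma_U(\varphi)\succeq0$, so $\Gamma_U(\varphi)\succeq G_U\Gamma_U(\varphi)$. The coefficient of $t_1\cdots t_m$ on the left is $m!\,\mathbb E(\varphi u_1\cdots u_m)=0$. On the right it is $E_{m+1}(u_1,\dots,u_m,\varphi)$. □

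Theorem 1.4 is the case $v_1=\dots=v_n=1$ of the next result. The factors $v_i$ also allow it to be combined with Theorem 1.1.

PROPOSITION 4.2. *Let $\mu$ and $f_1,\dots,f_n$ be as in Theorem 1.4. Let $v_1,\dots,v_n$ be nonnegative functions on a second finite probability space, with $E_{|I|}(v_I)\ge0$ for all nonempty $I\subseteq[n]$. Then $E_n(f_1v_1,\dots,f_nv_n)\ge0$ on the product of the two spaces.*

PROOF. We use induction on $n$ and, for fixed $n$, on $d$. The cases $n=1$ and $d=0$ are immediate. Label the ground set as in the definition of $\beta$-acyclicity. By multilinearity, we may assume that $f_i=\prod_{K\in\mathcal K_i}\chi_K$ with $\mathcal K_i\subseteq\mathcal K$.

Suppose that the element $1$ belongs both to some $K\in\mathcal K_i$ and to some $K'\in\mathcal K_j$, where $i\ne j$. These two sets are comparable, say $K'\subseteq K$. Delete $K$ from $\mathcal K_i$. This increases $f_iv_i$ by a nonnegative function supported where $\chi_K=0$, and there $f_j=0$. By the induction on $n$, Lemma 4.1 applies to the other $n-1$ functions. Hence the deletion does not increase $E_n$.

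After finitely many deletions, at most one function, say $f_i$, depends on the first coordinate. We may replace it by its average over that coordinate without changing any expectation in (1.2). This average is a convex combination of

$$\prod_{K\in\mathcal K_i,\ 1\notin K}\chi_K\qquad\text{and}\qquad\prod_{K\in\mathcal K_i}\chi_{K\setminus\{1\}}.$$

The family $\{K\setminus\{1\}:K\in\mathcal K\}$ is $\beta$-acyclic on $\{2,\dots,d\}$, so the induction on $d$ finishes the proof. □

REMARK 4.3. To recover the two-dimensional case, take the ground set $\{-N,\dots,-1,1,\dots,N\}$ and its intervals. Let $X$ be the least $r\ge1$ with $-r\in x$, and let $Y$ be the least $s\ge1$ with $s\in x$. Give each the value $N+1$ if there is no such element. Then $X$ and $Y$ are independent, and any two laws on $[N+1]$ arise from a suitable $\mu$.

The complement of $\{X>r,\,Y>s\}$ is the event that $x$ meets the interval $\{-r,\dots,-1,1,\dots,s\}$. Every decreasing event in $(X,Y)$ is an intersection of such events. Thus Theorem 1.4 covers all nonnegative decreasing functions of $(X,Y)$. This is the discrete statement from which Lieb and Sahi deduce their theorem on the square. It uses only the intervals anchored at the origin.

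**5. Applications.** Reversing the order of a lattice preserves supermodularity. Theorems 1.1 and 1.2 therefore also hold when all the functions are decreasing.

5.1. *Independent real random variables.*

PROPOSITION 5.1. *Let $X=(X_1,\dots,X_d)$ have independent coordinates. Let $f_1,\dots,f_n$ be nonnegative increasing Borel functions on $\mathbb R^d$ with $\mathbb E(f_i(X)^n)<\infty$, and suppose that $f_1,\dots,f_{n-1}$ are supermodular. Then $E_n(f_1(X),\dots,f_n(X))\ge0$.*

PROOF. Partition $\mathbb R$ into finitely many intervals, and let $C_k$ be the chain of those that contain $X_k$ with positive probability. Choose independent variables $U_{k,c}$, where $U_{k,c}$ has the law of $X_k$ given $X_k\in c$. The conditional expectation of $f_i(X)$ on the cell $(c_1,\dots,c_d)$ is $\mathbb Ef_i(U_{1,c_1},\dots,U_{d,c_d})$. Since $U_{k,c}$ increases with $c$, this function of the cell is increasing, and it is supermodular if $f_i$ is. So Theorem 1.1 applies to the conditional expectations.

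Along a refining sequence of partitions that generates the Borel sets, these converge to $f_i(X)$ in $n$th mean. By Hölder's inequality, every term of (1.2) converges. □

For example, subject to the moment condition, we may take $f_i(x)=\varphi_i(\sum_ka_{ik}x_k)$ for $i<n$, where $a_{ik}\ge0$ and $\varphi_i$ is nonnegative, increasing and convex.

5.2. *Some dependent measures.*

PROPOSITION 5.2. *Let $\xi_1,\dots,\xi_N$ be independent random elements of a finite lattice, each taking its values in a chain. Under the law of $\xi_1\wedge\dots\wedge\xi_N$, inequality (1.3) holds for nonnegative increasing functions of which all but at most one are supermodular.*

PROOF. By Theorem 1.1, it suffices to show that $f(\xi_1\wedge\dots\wedge\xi_N)$ is supermodular in $(\xi_1,\dots,\xi_N)$ when $f$ is increasing and supermodular. On a product of finite chains, supermodularity need only be checked two coordinates at a time [Topkis (1978)]. Let $a\le a'$ and $b\le b'$ be values of two coordinates, and let $c$ be the meet of the others. The elements $a'\wedge b\wedge c$ and $a\wedge b'\wedge c$ have meet $a\wedge b\wedge c$, and their join is at most $a'\wedge b'\wedge c$. Hence

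$$f(a'\wedge b'\wedge c)+f(a\wedge b\wedge c)\ge f(a'\wedge b\wedge c)+f(a\wedge b'\wedge c),$$

as required. □

Forsström, Gantert and Steif [(2024), Theorem 3.1] show that every nontrivial stationary positively associated Markov chain on $\{0,1\}^{\mathbb Z}$ is the indicator of the union of a Poisson process of subsets of $\mathbb Z$. Apply this with the two states interchanged. In a finite window, the set of ones is then an intersection of independent random sets, each equal either to the whole window or to one fixed subset. Proposition 5.2 therefore applies to the finite-dimensional laws of these chains.

5.3. *Determinants and percolation.* Let $M$ be a positive definite matrix with unit diagonal, and let $M[x]$ be its principal submatrix indexed by $x$. By the Hadamard–Fischer inequality, $-\log\det M[x]$ is supermodular. It vanishes on the empty set and on singletons, so it is also nonnegative and increasing. Theorems 1.1 and 1.2 thus apply to these functions, for any number of such matrices, when the indices in $x$ are selected independently.

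Now consider independent bond percolation on a finite graph. The number of open clusters in a fixed subgraph is its number of vertices minus a matroid rank function. It is therefore nonnegative, decreasing and supermodular. If $k_1,\dots,k_{n-1}$ are the cluster counts of any $n-1$ subgraphs and $D$ is any decreasing event, then

$$E_n(k_1,\dots,k_{n-1},\mathbf 1_D)\ge0.$$

5.4. *Runs.* In a finite sequence of independent trials, let $\rho_i$ be the length of the longest run of failures inside an interval $W_i$. The event $\rho_i<r$ says that every subinterval of $W_i$ of length $r$ contains a success. Theorem 1.4 gives

$$E_n\big(\varphi_1(\rho_1),\dots,\varphi_n(\rho_n)\big)\ge0$$

for all nonnegative decreasing $\varphi_i$, however the intervals $W_i$ overlap.

**6. Remarks on the general conjecture.** Two examples on $\{0,1\}^2$ show where supermodularity is needed. Let $\mathbb E(x_1)=p$ and $\mathbb E(x_2)=c$, with $p,c\in(0,1)$.

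First take $f_1=x_1$, $f_2=x_1\vee x_2$ and $f_3=x_2$. Then $E_3(f_1,f_2,f_3)=0$, whereas $\operatorname{Cov}(f_1,f_2)\mathbb E(f_3)>0$. So Theorem 1.2 and Corollary 1.3, unlike Theorem 1.1, do not allow an arbitrary function in every position.

Next take $f_1=x_2$ and $f_2=f_3=x_1\vee x_2$. With $b=c+p(1-c)$, we have

$$E_3(f_1,f_2,f_3)=c(1-b)(2-b).$$

This is nonnegative, but it is strictly convex in $p$. Hence the conditioning inequality (2.9) can fail once two of the functions are not supermodular. A proof of (1.3) for all increasing functions cannot rest on that inequality alone.

Finally, the representation of an $\mathrm{MTP}_2$ measure as an increasing image of a product measure need not preserve supermodularity. We do not know whether Theorem 1.1 holds for every $\mathrm{MTP}_2$ measure. An affirmative answer would also contain the theorem of Blinovsky (2013).
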